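\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\PS}{\mathcal{A}}

\begin{document}

\begin{frontmatter}

\title{Consistent transformations of belief functions as coordinate projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A belief function on a finite frame is consistent if its focal elements share an
element $x$. Cuzzolin proved that, for fixed $x$, the best such approximation of a
given belief function, in the $L_1$ or $L_2$ distance between belief vectors, is its
focused consistent transformation. He also proved that this transformation is the
barycenter of the $L_\infty$ approximations when negative masses are allowed, and
determined the best $x$ for each norm. We prove all of this in a few lines. The
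transformation sets to zero the belief values that are forced to vanish and preserves
all the others, so it is a projection onto a coordinate subspace. The argument needs
no normal equations or combinatorial identities, and covers every
$1\le p\le\infty$ at once. We also recover the approximations in the mass space, and
correct one claim about the best $x$ there.
\end{abstract}

\begin{keyword}
Theory of evidence \sep consistent belief functions \sep $L_p$ norms \sep
focused consistent transformation
\end{keyword}

\end{frontmatter}

\section{Introduction}

A belief function \cite{dempster,shafer} spreads a unit of mass over subsets of a
finite frame $\Theta$, its focal elements. When the evidence comes from sources that
disagree, there may be no element of $\Theta$ compatible with all these subsets. If
such an element exists, the belief function is called \emph{consistent}.

\emph{Restoring consistency.} Dubois and Prade \cite{dubois90} proposed a direct
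remedy: choose $x\in\Theta$ and add it to every focal element. The outcome is the
\emph{focused consistent transformation}. A second remedy, studied by Cuzzolin
\cite{cuzzolin09,cuzzolin11,cuzzolin14}, is to represent belief functions by vectors
of belief values or of masses, and to look for the nearest consistent one.

The main theorem of \cite{cuzzolin14}, stated there in parts as Theorems 6--9 and
Corollary 2, says that the two remedies agree in the belief space. For each $x$, the
focused transformation is the unique $L_1$ and $L_2$ approximation. It is also the
barycenter of the polytope of $L_\infty$ approximations, negative masses being allowed
in that polytope. The optimal $x$ is given by an explicit criterion for each norm.

The shortest derivation known to us is that of \cite{cuzzolin14}, where the unknowns
are masses. The $L_1$ and $L_2$ problems lead to two different linear systems. An
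identity for alternating sums of scalar products reduces one system to the other,
which is then solved. The $L_\infty$ problem calls for a change of variables, and the
optimal $L_1$ and $L_2$ distances for two more calculations.

\emph{Truncation.} We take belief values as the unknowns. If all the focal elements
of a candidate contain $x$, it has zero belief in every event that misses $x$. On
these events all candidates make the same error. On the remaining events the focused
transformation makes no error at all. It is therefore optimal for every norm
considered, and all other assertions can be read off from this comparison.

\emph{Related work.} The ingredients are not new. The belief values of the focused
transformation are a special case of the product formula for disjunctive combination
\cite{dubois86,smets93}, and appear under disjunctive conditioning in
\cite[Table 1]{cuzzolin21}. Klein \cite[Proposition 3]{klein18} showed that
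disjunctive combination does not increase $L_p$ distances between plausibility
functions. Klein, Destercke and Colot \cite{kdc} define combination rules by distance
minimization. As we recall it, they recover unnormalized Dempster conditioning from
distances between commonality functions, a counterpart under set complementation of
the projection used here. In \cite{cuzzolin14} itself, the $L_1$ and $L_\infty$
problems are treated term by term, and the truncation property is implicit in the
distance calculations of the appendix. Our contribution is to start from that
property, which makes the rest of the machinery unnecessary. No proof below relies on
these works.

\emph{Contribution and outline.} Section \ref{sec:theory} sets up the problem and
records two elementary facts about coordinates. Section \ref{sec:mass} applies them
in the mass space. Section \ref{sec:belief}, which does not depend on Section
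\ref{sec:mass}, proves the main theorem for all $1\le p\le\infty$. Section
\ref{sec:discussion} compares the two proofs and discusses negative masses, and
Section \ref{sec:conclusions} concludes.

\section{Theory: consistency in coordinates}\label{sec:theory}

\subsection{Belief functions and the consistent complex}

Let $\Theta$ have $n\ge2$ elements, and put $N=2^n$ and
$x^c=\Theta\setminus\{x\}$. A \emph{belief function} (b.f.) is a set function
\[
b(A)=\sum_{B\subseteq A}m_b(B),\qquad A\subseteq\Theta,
\]
whose \emph{masses} $m_b(B)$ are non-negative, add up to one, and satisfy
$m_b(\emptyset)=0$. If non-negativity is dropped we speak of a \emph{pseudo} b.f.
The sets of non-zero mass are the \emph{focal elements}. The \emph{plausibility} of
$x$ is $pl_b(x)=1-b(x^c)$.

We write $\CS^x$ for the simplex of b.f.s whose focal elements all contain $x$, and
$\PS^x\supseteq\CS^x$ for the set of pseudo b.f.s with the same property. The
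consistent b.f.s form the complex $\CS=\bigcup_{x\in\Theta}\CS^x$.

\subsection{Partial and global approximations}

A pseudo b.f.\ is represented in $\mathbb{R}^{N-2}$ by either of the vectors
\[
\vec b=[\,b(A):\emptyset\subsetneq A\subsetneq\Theta\,],\qquad
\vec m_b=[\,m_b(A):\emptyset\subsetneq A\subsetneq\Theta\,].
\]
These are the \emph{belief space} and the \emph{mass space} representations. We use
the norms $\|v\|_p=(\sum_A|v(A)|^p)^{1/p}$ for $1\le p<\infty$, and
$\|v\|_\infty=\max_A|v(A)|$.

Given a representation and a norm, a \emph{partial} approximation of $b$ at $x$ is a
point of $\CS^x$ nearest to $b$. A \emph{global} approximation is a point of $\CS$
nearest to $b$. As in \cite{cuzzolin14}, we also consider these problems with $\PS^x$
in place of $\CS^x$. In either version we are minimizing over a finite union, so
\begin{equation}\label{eq:global}
\parbox{0.85\textwidth}{the global approximations are the partial approximations at
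those $x$ for which the partial distance is smallest.}
\end{equation}

\subsection{Projection onto a coordinate subspace}

Let
\[
V^x=\{w\in\mathbb{R}^{N-2}: w(A)=0\text{ whenever }x\notin A\}.
\]
The \emph{truncation} $v^x\in V^x$ of a vector $v$ is obtained by replacing $v(A)$
with $0$ whenever $x\notin A$.

\begin{lemma}\label{lem:subspace}
Each of the maps $c\mapsto\vec m_c$ and $c\mapsto\vec c$ is an affine bijection from
$\PS^x$ onto $V^x$.
\end{lemma}
\emph{Proof.} If $c\in\PS^x$ and $x\notin A$, then no subset of $A$ carries mass, so
$m_c(A)=c(A)=0$. Conversely, the masses of the sets $A$ with
$x\in A\subsetneq\Theta$ can be chosen freely, normalization fixing $m_c(\Theta)$.
So can the belief values of these sets, since
$m_c(A)=c(A)-\sum_{x\in B\subsetneq A}m_c(B)$ then determines the masses by induction
on $|A|$. \hfill$\Box$

\begin{lemma}\label{lem:projection}
The $L_p$ distance from a vector $v$ to $V^x$ is $\|v-v^x\|_p$. For $1\le p<\infty$
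it is attained only at $v^x$. For $p=\infty$ it is attained exactly on the cube
$\{w\in V^x:\|w-v^x\|_\infty\le\|v-v^x\|_\infty\}$, whose center is $v^x$.
\end{lemma}
\emph{Proof.} For $w\in V^x$ the vectors $v-v^x$ and $v^x-w$ have disjoint supports.
Hence
\begin{align*}
\|v-w\|_p^p&=\|v-v^x\|_p^p+\|v^x-w\|_p^p\qquad(p<\infty),\\
\|v-w\|_\infty&=\max\{\|v-v^x\|_\infty,\ \|v^x-w\|_\infty\},
\end{align*}
and each assertion follows. \hfill$\Box$

\medskip
It remains to check that the truncation of a b.f.\ has non-negative masses. We shall
see that it does in both representations.

\section{Calculation: projection in the mass space}\label{sec:mass}

\subsection{$L_p$ approximations}

Let $t_x\in\CS^x$ be obtained from $b$ by moving to $\Theta$ the mass of every set
that misses $x$. The total mass moved is $b(x^c)$.

\begin{theorem}\label{the:mass}
Let $b$ be a b.f.\ and $x\in\Theta$, and measure distances between mass vectors in
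$\mathbb{R}^{N-2}$.
\begin{enumerate}
\item For $1\le p<\infty$, the unique point of $\CS^x$, and of $\PS^x$, nearest to
$b$ is $t_x$. The $p$-th power of the distance is $\sum_{B\subseteq x^c}m_b(B)^p$.
\item For $p=\infty$, the distance from $b$ to either set is
$\mu=\max_{B\subseteq x^c}m_b(B)$. The nearest points of $\PS^x$ form the cube
$|m_c(B)-m_b(B)|\le\mu$, $x\in B\subsetneq\Theta$, with barycenter $t_x$.
\end{enumerate}
\end{theorem}
\emph{Proof.} The mass vector of $t_x$ is the truncation of $\vec m_b$. Apply Lemmas
\ref{lem:subspace} and \ref{lem:projection}. \hfill$\Box$

\subsection{$L_2$ approximation with the mass of the frame included}

In \cite{cuzzolin14} the $L_2$ problem is also posed in $\mathbb{R}^{N-1}$, with
$m_b(\Theta)$ as an additional coordinate.

\begin{theorem}\label{the:mass2}
Let $b$ be a b.f., $x\in\Theta$, $r=b(x^c)$ and $K=2^{n-1}$. For the $L_2$ distance
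between mass vectors in $\mathbb{R}^{N-1}$, the unique point of $\CS^x$, and of
$\PS^x$, nearest to $b$ has masses $m_b(B)+r/K$ for $B\ni x$. The squared distance is
$r^2/K+\sum_{B\subseteq x^c}m_b(B)^2$.
\end{theorem}
\emph{Proof.} For $c\in\PS^x$, the $K$ numbers $d(B)=m_c(B)-m_b(B)$, $B\ni x$, add up
to $r$. The squared distance from $b$ to $c$ is therefore
\[
\sum_{B\subseteq x^c}m_b(B)^2+\frac{r^2}{K}
+\sum_{B\ni x}\Big(d(B)-\frac rK\Big)^2 .
\]
The last sum vanishes only for the stated masses, which are non-negative and add up
to one. \hfill$\Box$

\subsection{Global approximation and a running example}

Theorems \ref{the:mass} and \ref{the:mass2} contain Theorems 3--5 of
\cite{cuzzolin14}. By (\ref{eq:global}), the global solutions are found by minimizing
the stated distances over $x$. For $p=1$ this means maximizing $pl_b(x)$.

It is asserted in \cite[Section 3.3.1]{cuzzolin14} that the two $L_2$ problems select
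the same $x$. This can fail. On $\Theta=\{x,y,z\}$ take
\begin{equation}\label{eq:example}
m_b(x)=0.3,\quad m_b(y)=0.15,\quad m_b(x,y)=0.3,\quad m_b(y,z)=0.25.
\end{equation}
The squared partial distances at $x,y,z$ are $0.085$, $0.09$, $0.2025$ in
$\mathbb{R}^{N-2}$, and $0.125$, $0.1125$, $0.343125$ in $\mathbb{R}^{N-1}$. The first
problem selects $x$ and the second selects $y$, so the term $r^2/K$ cannot be ignored.

\section{Calculation: projection in the belief space}\label{sec:belief}

\subsection{Partial and global $L_p$ approximations}

The \emph{focused consistent transformation} $f_x\in\CS^x$ of $b$ is obtained by
moving the mass of each set $B$ to $B\cup\{x\}$. Thus
\[
m_{f_x}(A)=m_b(A)+m_b(A\setminus\{x\})\qquad\text{for }A\ni x.
\]

\begin{theorem}[Main theorem]\label{the:main}
Let $b$ be a b.f.\ and $x\in\Theta$, and measure distances between belief vectors.
\begin{enumerate}
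\item For $1\le p<\infty$, the unique point of $\CS^x$, and of $\PS^x$, nearest to
$b$ is $f_x$. The $p$-th power of the distance is $\sum_{A\subseteq x^c}b(A)^p$.
\item For $p=\infty$, the distance from $b$ to either set is $b(x^c)$. The nearest
points of $\PS^x$ form the cube
\[
Q^x=\big\{c\in\PS^x:\ |c(A)-b(A)|\le b(x^c)\ \text{ for }
x\in A\subsetneq\Theta\big\},
\]
whose barycenter is $f_x$. The nearest points of $\CS^x$ form $Q^x\cap\CS^x$.
\item For $p<\infty$, the global approximations are the $f_x$ for which $x$ minimizes
$\sum_{A\subseteq x^c}b(A)^p$. For $p=\infty$, they form the union of the sets
$Q^x\cap\CS^x$ (or $Q^x$, if negative masses are allowed) over the elements $x$ of
maximal plausibility.
\end{enumerate}
\end{theorem}
\emph{Proof.} We have $B\cup\{x\}\subseteq A$ if and only if $B\subseteq A$ and
$x\in A$. Therefore
\begin{equation}\label{eq:key}
f_x(A)=\sum_{B:\,B\cup\{x\}\subseteq A}m_b(B)=
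\begin{cases}b(A)&\text{if }x\in A,\\ 0&\text{if }x\notin A.\end{cases}
\end{equation}
So the belief vector of $f_x\in\CS^x$ is the truncation of $\vec b$. Lemmas
\ref{lem:subspace} and \ref{lem:projection} now give parts 1 and 2, because
$\max_{A\subseteq x^c}b(A)=b(x^c)$. Part 3 follows from (\ref{eq:global}) and
$b(x^c)=1-pl_b(x)$. \hfill$\Box$

\medskip
By Lemma \ref{lem:subspace}, passing to mass coordinates is an affine bijection. In
those coordinates $Q^x$ is a parallelotope, still with barycenter $f_x$.

\subsection{Running example}

List the events in the order $\{x\},\{y\},\{z\},\{x,y\},\{x,z\},\{y,z\}$. For the
b.f.\ (\ref{eq:example}),
\[
\vec b=[0.3,\ 0.15,\ 0,\ 0.75,\ 0.3,\ 0.4],\qquad
\vec f_x=[0.3,\ 0,\ 0,\ 0.75,\ 0.3,\ 0].
\]
The partial distances are the norms of the deleted entries:
\[
\begin{array}{l|ccc}
 & x & y & z\\ \hline
L_1 & \mathbf{0.55} & 0.6 & 1.2\\
L_2\text{ (squared)} & 0.1825 & \mathbf{0.18} & 0.675\\
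L_\infty & 0.4 & \mathbf{0.3} & 0.75
\end{array}
\]
The $L_1$ and $L_2$ problems have the same partial solutions but different global
ones. The $L_1$ optimum is not at the most plausible element, which is $y$.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}

Each step of the belief space analysis in \cite{cuzzolin14} is either contained in
Theorem \ref{the:main} or no longer needed.
\begin{itemize}
\item The linear system for $L_1$ states that $c(A)=b(A)$ for
$x\in A\subsetneq\Theta$. By (\ref{eq:key}) and Lemma \ref{lem:subspace}, its unique
solution is $f_x$. This gives Theorem 6 of that paper, while its Corollary 2 is our
part 1 for $p=1,2$.
\item The normal equations for $L_2$, the alternating sum identity (Lemma 1 there)
and the row reduction (Corollary 1 there) disappear. They arise because the vertices
of $\CS^x$ are used as generators, and their belief vectors are not orthogonal in
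general. The space they span is $V^x$, which has an orthonormal basis of coordinate
vectors.
\item The distance calculations behind Theorems 7 and 8 there are replaced by reading
off the deleted coordinates.
\item Theorem 9 there is the case $p=\infty$ of our parts 2 and 3. No change of
variables is needed, since $Q^x$ is already a cube in belief coordinates.
\end{itemize}

The proof also explains why the $L_1$ and $L_2$ solutions coincide. For every
$c\in\CS^x$ and every event $A$, Equation (\ref{eq:key}) gives
\[
|b(A)-f_x(A)|\le|b(A)-c(A)|.
\]
Hence $f_x$ minimizes over $\CS^x$ any loss that is non-decreasing in each of these
absolute errors.

\subsection{Improper solutions}

As in \cite{cuzzolin14}, the barycenter statement concerns the whole of $Q^x$,
including any points with negative masses. It can fail for $Q^x\cap\CS^x$. On
$\Theta=\{x,y\}$ let $m_b(x)=0.2$, $m_b(y)=0.6$ and $m_b(\Theta)=0.2$. Then $Q^x$ is
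the interval $-0.4\le c(x)\le0.8$, centered at $f_x(x)=0.2$. Its proper part
$0\le c(x)\le0.8$ is centered at $0.4$.

The cube description tells us exactly when negative masses are absent. The following
complement is proved in the Appendix and is not used elsewhere.

\begin{proposition}\label{pro:proper}
Let $b$ be a b.f., $x\in\Theta$ and $r=b(x^c)$. Then $Q^x\subseteq\CS^x$ if and only
if
\[
m_{f_x}(A)\ge2^{|A|-1}r\quad(x\in A\subsetneq\Theta)
\qquad\text{and}\qquad m_{f_x}(\Theta)\ge(2^{n-1}-1)\,r .
\]
In particular, $Q^x$ contains improper solutions whenever $r>1/(3^{n-1}-1)$.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

On a finite frame, requiring all focal elements to contain $x$ forces certain
coordinates to vanish, in the mass vector and in the belief vector alike. In the
$(N-2)$-dimensional representations, setting these coordinates to zero always leaves
a belief function. For mass vectors this moves the conflicting mass to the whole
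frame, and for belief vectors it adds $x$ to every focal element. Each operation is
an $L_p$ projection in its own space for every $1\le p\le\infty$, and gives the only
nearest point when $p$ is finite.

\section*{Appendix}

\textbf{Proof of Proposition \ref{pro:proper}.} The points of $Q^x$ are the functions
$c=f_x+e$, where the values $e(B)$, $x\in B\subsetneq\Theta$, range independently over
$[-r,r]$, and $e$ vanishes elsewhere. The M\"obius inversion formula
$m_c(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}c(B)$ gives, for $A\ni x$,
\[
m_c(A)=m_{f_x}(A)+\sum_{x\in B\subseteq A,\ B\ne\Theta}(-1)^{|A\setminus B|}e(B).
\]
The sum has $k_A=2^{|A|-1}$ terms if $A\ne\Theta$, and $k_\Theta=2^{n-1}-1$ terms if
$A=\Theta$. The minimum of $m_c(A)$ over $Q^x$ is thus $m_{f_x}(A)-k_Ar$, which proves
the equivalence. Adding the inequalities over all $A\ni x$, and using
$\sum_{A\ni x}2^{|A|-1}=3^{n-1}$, yields $1\ge(3^{n-1}-1)\,r$. \hfill$\Box$

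\end{document}
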